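\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bopt}{b^{\mathrm{opt}}}
\newcommand{\Vpl}{\hat V^{\mathrm{pl}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}
\allowdisplaybreaks

\title{Minimax conservative variance estimation for generalized network experiments with additive interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

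\begin{document}
\maketitle

\begin{abstract}
When the units of a randomized experiment affect one another, analysts usually settle for variance estimators that are too large on average. Chattopadhyay, Imai, and Zubizarreta proved that, under additive interference, a plug-in variance estimator is conservative for arbitrary designs and stochastic interventions. In this paper, we determine how much of this conservativeness is necessary. Under the same assumptions, we first give a new conservative estimator in closed form. For Bernoulli, complete, and stratified randomization of $n$ units per cluster, with treatment probabilities bounded away from zero and one, its bias is at most $O(1/n)$ times that of the plug-in estimator, for every set of additive potential outcomes. For these designs, we then show that the smallest worst-case bias of any conservative estimator, quadratic or not, is within a constant factor of $\max(\sigma_1\sigma_2,\Delta)$. Here $\sigma_1$ and $\sigma_2$ are the two largest singular values of a matrix of intervention probabilities, and $\Delta$ is an explicit function of its leading singular vector. A second closed-form estimator attains this order, and a version of the result holds for every design. We also characterize when unbiased variance estimation is possible.
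\end{abstract}

\section{Introduction}

Randomized experiments in schools, villages, and online markets often involve \emph{interference}: a treatment given to one unit changes the outcomes of others \citep{hudgens,aronow}. Randomization still provides unbiased estimators of many causal quantities. Their variances, however, depend on products of potential outcomes that are never observed together. Since \citet{neyman}, the standard remedy has been a conservative variance estimator, whose expectation is at least the true variance.

\citet{ciz}, henceforth CIZ, developed such estimators for generalized network experiments, in which the units that can be treated need not be the units whose outcomes are of interest. Their most general result on variance estimation (Theorem~4.6 in the version of July 2024) assumes that each outcome is an unknown affine function of the treatments in its cluster. It states that a plug-in variance estimator is then conservative for every design and every stochastic intervention. It does not bound the bias, and the resulting standard errors can be very large.

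In this paper, we work under the same assumptions and find, up to a constant that depends only on the design, the least bias that a conservative estimator can guarantee.

First, we construct a conservative estimator that improves on the plug-in estimator uniformly (Section~\ref{sec:uniform}). Under the usual designs with $n$ treatment-eligible units per cluster, it divides the bias by a factor of order at least $n$, for every intervention and every set of additive potential outcomes.

Second, we prove a lower bound for all conservative estimators and give an estimator that matches it (Section~\ref{sec:minimax}). This is our main result. Under the usual designs, the least worst-case bias per unit of mean squared outcome is of order
\[
\max(\sigma_1\sigma_2,\ \Delta).
\]
Both terms are computed from the design and the marginal treatment probabilities of the interventions. The first is the product of two leading singular values, and it vanishes when all units share one intervention. The second measures how far the leading combination of interventions is from a deterministic assignment.

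Finally, we evaluate the formula for average potential outcomes, direct effects, and indirect effects (Section~\ref{sec:examples}). The worst-case bias of the plug-in estimator exceeds the optimum by factors of order at least $n$, $n$, and $n^2$, respectively.

\paragraph{Related literature.}
Apart from CIZ, the closest work is \citet{lu}. Under additive interference and Bernoulli randomization, they show that doubling certain variance estimators makes them conservative for direct, indirect, and global effects. For the direct effect with treatment probability one half, our first estimator is exactly their doubled estimator, and it can be viewed as an extension of their idea to all designs and interventions. For the indirect effect, our second estimator has smaller worst-case bias than doubling by a factor of order $n$.

Another line of work chooses among conservative estimators. \citet{mdr} and \citet{md} compare quadratic estimators, without interference, by the largest eigenvalue of the bias, and we use the same type of criterion. \citet{hms} select admissible quadratic variance bounds by convex programming when exposure mappings are known. Our program~\eqref{eq:sdp} is of their kind. What we add is its value up to constants, a near-solution in closed form, and lower bounds that are not confined to quadratic estimators.

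General conservative constructions are given by \citet{hsw} for linear model spaces and by \citet{park} for known exposure sets. \citet{kandiros} study minimax point estimation under a second-moment constraint like ours. We are not aware of an earlier characterization of the minimax bias of variance estimators under additive interference.

Several of our tools are borrowed. The auxiliary statistic $\tilde T$ below is the pseudoinverse estimator \citep{swaminathan,cortez,zhang}. It has the form of the trace estimator of \citet{hutchinson}, whose variance formula explains the constant~$2$. The lower bounds use Le Cam's device of two indistinguishable mixtures. The decomposition of quadratic functions under complete randomization is classical \citep[see][]{filmus}.

\section{Standard errors in a school conflict experiment}
\label{sec:school}

\subsection{Background}

CIZ reanalyze the experiment of \citet{paluck}, in which half of about 50 eligible students in each treated school were assigned to an anti-conflict program. They estimate that the program raises an eligible student's probability of wearing an anti-conflict wristband by $0.14$. Under stratified interference, where only one key treatment and the number treated matter, the standard error is $0.02$. Under additive interference it is $0.15$, and the effect is no longer significant (their Tables~1 and~A1).

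\subsection{Motivating questions}

CIZ interpret the larger standard errors as the cost of a more flexible model. We ask whether some bias is indeed unavoidable, how large it must be, and how it depends on the estimand. We will see that some bias is almost always necessary, but far less than the plug-in estimator incurs.

\section{Methodological framework}

\subsection{Setup and notation}

There are $K\ge1$ clusters. Cluster $k$ has $n_k$ intervention units, with treatment vector $A_k\in\{0,1\}^{n_k}$, and $m_k$ target units, with fixed potential outcomes $Y_{kj}(\cdot)$. The two sets of units may overlap in any way.

\begin{assumption}[Independent randomization]\label{as:design}
The vectors $A_1,\dots,A_K$ are independent. Each $A_k$ has a known law $f_k$, which does not depend on the potential outcomes and whose support $\Omega_k$ has at least two points.
\end{assumption}

\begin{assumption}[Additive interference]\label{as:add}
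Each $Y_{kj}$ depends only on the treatments $a$ in cluster $k$, and $Y_{kj}(a)=\beta_{kj}^{(0)}+\sum_i\beta_{kj}^{(i)}a_i$ for unknown real coefficients.
\end{assumption}

Both assumptions are in force throughout. Write $y_k(a)=m_k^{-1/2}(Y_{kj}(a))_{j\le m_k}$. We consider any linear estimator
\[
\hat\tau=\frac1K\sum_{k=1}^KT_k,\qquad T_k=w_k(A_k)^\top y_k(A_k),\qquad \tau_k=\E(T_k),
\]
with known weights $w_k:\Omega_k\to\R^{m_k}$. Let the stochastic intervention $\pi_{kj}$ be a distribution on $\Omega_k$. The weights $w_k(a)=m_k^{-1/2}(\pi_{kj}(a)/f_k(a))_j$ give the Horvitz--Thompson estimator of CIZ's estimand
\[
\tau^\pi=\frac1K\sum_{k=1}^K\frac1{m_k}\sum_{j=1}^{m_k}\sum_a\pi_{kj}(a)Y_{kj}(a).
\]
Differences of such weights give direct, indirect, and total effects.

A \emph{variance estimator} $\hat V$ is any Borel function of the assignments and observed outcomes that is bounded on bounded sets. It may be nonquadratic and may pool the clusters. It is \emph{conservative} if $\Bias(\hat V)=\E(\hat V)-\Var(\hat\tau)\ge0$ for all additive potential outcomes.

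The estimators that we construct have the form $K^{-2}\sum_k\hat V_k$, so their bias is $K^{-2}\sum_k\{\E(\hat V_k)-\Var(T_k)\}$. We therefore describe them within one cluster and drop the index $k$, so that $\Bias(\hat V)=\E(\hat V)-\Var(T)$. Functions written without an argument are evaluated at $A$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\preceq$ is the positive semidefinite order.

\subsection{The intervention matrix and the plug-in estimator}

Let $r$ be the dimension of the space of affine functions on $\Omega$. Choose a basis $\phi=(1,\psi^\top)^\top$ of this space with $\E(\phi\phi^\top)=I_r$. Then $y(a)=B\phi(a)$ for an arbitrary unknown $m\times r$ matrix $B$, and
\[
\|B\|^2=\frac1m\sum_{j=1}^m\E\{Y_j(A)^2\}
\]
is the mean squared outcome. Define the \emph{intervention matrix}
\[
L=\E(w\phi^\top),\qquad\text{so that}\qquad\tau=\tr(L^\top B).
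\]
For $\tau^\pi$, row $j$ of $L$ is $m^{-1/2}\sum_a\pi_j(a)\phi(a)^\top$. It depends on $\pi_j$ only through the probabilities $\pi_j(A_i=1)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L$, with $\sigma_2=0$ if $m=1$.

CIZ estimate the coefficients of unit $j$ by $\{\E(\tilde A\tilde A^\top)\}^{+}\tilde A\,Y_j(A)$, where $\tilde A=(1,A^\top)^\top$ and $+$ denotes the pseudoinverse. They substitute these estimates into the variance formula. The fitted outcome at an assignment $a'\in\Omega$ is $Y_j(A)\phi(A)^\top\phi(a')$. Hence, with $A'$ an independent copy of $A$, their estimator is
\begin{equation}\label{eq:plug}
\Vpl=\Var\big[\{w(A')^\top y(A)\}\{\phi(A)^\top\phi(A')\}\mid A\big].
\end{equation}

\subsection{Design constants}

For an $r\times r$ matrix $M$, put $\C(M)=\Var(\phi^\top M\phi)$. Our results involve two known constants of the design,
\[
\kappa=\max_{\|M\|=1}\C(M),\qquad
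\lambda=\min_{a\in\Omega}\ \min_{\|v\|=1}\C\{v\phi(a)^\top\}.
\]
We always have $\kappa\ge2$, since $2\psi_1=\phi^\top M\phi$ for a matrix with $\|M\|^2=2$. The next condition is used only where it is stated.

\begin{assumption}[Blocked design]\label{as:block}
The intervention units are partitioned into independently assigned blocks. Each block is either a single unit or a completely randomized stratum with at least two treated and two control units. For some $\eta\in(0,1/2]$, every $p_i=\Pr(A_i=1)$ lies in $[\eta,1-\eta]$.
\end{assumption}

This covers Bernoulli, complete, and stratified randomization. It also covers matched pairs, because a pair generates the same affine functions as a single unit. In a blocked design, $r$ equals $n+1$ minus the number of strata. We call the design \emph{balanced} if every $p_i=1/2$.

\begin{proposition}[Constants of blocked designs]\label{prop:const}
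Under Assumption~\ref{as:block},
\[
\kappa\le\frac3{2\eta},\qquad\lambda\ge\frac{\eta n}2-\frac5{\eta^2}.
\]
In a balanced design, $\lambda\ge r-3$. In that case $\kappa=2$ if there are no strata, and $\kappa=2+4/\{n_*(n_*-3)\}\le3$ if the smallest stratum has size $n_*$.
\end{proposition}

All proofs are in the Supplementary Materials.

\section{Design-based inference}

\subsection{A uniform improvement on the plug-in estimator}
\label{sec:uniform}

Let $U=L^\top y(A)$ and $\tilde T=\phi(A)^\top U$. Both are observed. The statistics $T$ and $\tilde T$ have the same mean, so $T^2-\tilde T^2$ is unbiased for the difference of their variances. It remains to bound $\Var(\tilde T)$, which leads to
\begin{equation}\label{eq:basic}
\hat V^\circ=T^2-\tilde T^2+\kappa\|U\|^2.
\end{equation}

\begin{theorem}[Uniform reduction of the bias]\label{thm:uniform}
For every design and all weights, the following hold.
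\begin{enumerate}
\item $0\le\Bias(\hat V^\circ)\le\kappa\sigma_1^2\|B\|^2$ for every $B$.
\item If $\lambda\ge\kappa$, then for every $B$,
\[
\Bias(\hat V^\circ)\le\frac\kappa\lambda\Bias(\Vpl),\qquad
\Bias(\Vpl)\ge(\lambda-\kappa)\|L^\top B\|^2.
\]
\item If $w$ is affine in $a$, then $\hat V^\circ=\kappa\|U\|^2$, and $\lambda\hat V^\circ\le\kappa\Vpl$ for every data set.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:const}, part~(b) applies with $\kappa/\lambda\le3/(r-3)$ in a balanced design with $r\ge6$. It applies with $\kappa/\lambda\le6/(\eta^2n)$ in any blocked design with $n\ge20/\eta^3$.

The weights are affine when each intervention is the actual design conditioned on the treatment of one key unit, as in the analysis quoted in Section~\ref{sec:school}. For example, suppose that half of 50 units in each cluster are treated completely at random. Then part~(c) divides the standard error by at least $4.8$, whatever the data.

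\subsection{The least possible bias}
\label{sec:minimax}

We say that a variance estimator has \emph{bias coefficients} $b_1,\dots,b_K$ if
\[
0\le\E(\hat V)-\Var(\hat\tau)\le\frac1{K^2}\sum_{k=1}^Kb_k\|B_k\|^2\quad\text{for all }B_1,\dots,B_K.
\]
Among estimators of the form $T^2-y^\top Q(A)y$, where each $Q(a)$ is a symmetric matrix, the best coefficient for a cluster is
\begin{equation}\label{eq:sdp}
\bopt=\min\Big\{b:\ \text{for some }Q,\quad 0\le\tau^2-\E\{y^\top Q(A)y\}\le b\|B\|^2\ \text{ for all }B\Big\}.
\end{equation}
A duality argument shows that no other estimator has a smaller one.

\begin{proposition}[Reduction to quadratic estimators]\label{prop:dual}
A variance estimator with bias coefficients $b_1,\dots,b_K$ exists if and only if $b_k\ge\bopt_k$ for every $k$.
\end{proposition}

Our task is to evaluate $\bopt$. The bound $\kappa\sigma_1^2$ of Theorem~\ref{thm:uniform} can be far too large when one singular value dominates, so we treat the leading direction separately. Fix a unit left singular vector $u$ of $L$ for $\sigma_1$, and let $\ell=L^\top u$. For the single outcome $u^\top y$, program~\eqref{eq:sdp} becomes
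\begin{equation}\label{eq:rho}
\rho=\min\Big\{b:\ \text{for some }q:\Omega\to\R,\quad0\preceq\ell\ell^\top-\E\{q(A)\phi\phi^\top\}\preceq bI_r\Big\}.
\end{equation}
Let $q$ attain this minimum. Put $\theta=\sigma_2/\sigma_1$, $U_1=(u^\top y)\ell$, and $U_2=U-U_1$. Our second estimator is
\begin{equation}\label{eq:star}
\hat V^\star=T^2-\tilde T^2+\kappa\big(\theta\|U_1\|^2+\theta^{-1}\|U_2\|^2\big)
+(1-\theta)(u^\top y)^2\big\{(\ell^\top\phi)^2-q(A)\big\}.
\end{equation}
It equals $\hat V^\circ$ when $\sigma_1=\sigma_2>0$. If $\sigma_2=0$, we set $\theta=0$ and $\hat V^\star=T^2-(u^\top y)^2q(A)$.

To make $\rho$ explicit, define for $t\in\{0,1\}$
\[
\nu_{it}=\E\{u^\top w(A)\,\mathbf 1(A_i=t)\},\qquad\Delta=4\max_{i\le n}|\nu_{i0}\,\nu_{i1}|.
\]
For $\tau^\pi$, we have $\nu_{it}=m^{-1/2}\sum_ju_j\pi_j(A_i=t)$.

\begin{theorem}[Minimax bias under additive interference]\label{thm:main}
Let $b^\star=\kappa\sigma_1\sigma_2+(1-\theta)\max(\kappa\sigma_1\sigma_2,\rho)$.
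\begin{enumerate}
\item For every design and all weights, $0\le\Bias(\hat V^\star)\le b^\star\|B\|^2$ for every $B$, and
\[
\max(\sigma_1\sigma_2,\rho)\le\bopt\le b^\star\le2\kappa\max(\sigma_1\sigma_2,\rho).
\]
\item For every design, $\rho\ge\Delta$. Under Assumption~\ref{as:block}, $\rho\le2\Delta/\eta$ and
\begin{equation}\label{eq:formula}
\max(\sigma_1\sigma_2,\Delta)\ \le\ \bopt\ \le\ \frac4\eta\max(\sigma_1\sigma_2,\Delta).
\end{equation}
The right side is a bias coefficient of $\hat V^\star$, even if $q$ is replaced by the closed-form function in~\eqref{eq:q}.
\item For all designs, if a variance estimator has nonnegative bias on the set $\{\max_k\|B_k\|\le1\}$, then the supremum of its bias on that set is at least $K^{-2}\sum_k\max(\sigma_{k1}\sigma_{k2},\Delta_k)$.
\end{enumerate}
\end{theorem}

The constants in~\eqref{eq:formula} do not depend on the number of units, the strata, or the interventions. Part~(c) shows that knowing a bound on the mean squared outcome does not change the order of the bias.

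Each term in~\eqref{eq:formula} reflects something that one assignment cannot reveal. Given only the image $B\phi(A)$ of one vector, a random rotation of a plane cannot be told from a random reflection. This costs $\sigma_1\sigma_2$. Likewise, a constant outcome of unknown sign cannot be told from one whose sign flips with a single treatment. This costs $\Delta$. The theorem says that in blocked designs all other obstacles together matter only by a constant factor.

\begin{corollary}[Existence of an unbiased estimator]\label{cor:unb}
An unbiased estimator of $\Var(\hat\tau)$ exists if and only if $\sigma_2=\rho=0$ in every cluster. For the Horvitz--Thompson estimator of $\tau^\pi$, under any design, this holds if and only if, within each cluster, all the $\pi_{kj}$ are the same point mass.
\end{corollary}

\subsection{Confidence intervals}

The shorter intervals in Theorem~\ref{thm:uniform}(c) are valid in large samples, provided that no cluster dominates.

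\begin{proposition}[Coverage of Wald intervals]\label{prop:wald}
Consider a sequence of experiments with affine weights, in which every cluster satisfies Assumption~\ref{as:block} with a fixed $\eta$. Let $v_k=\E(\hat V_k^\circ)$, and suppose that $\max_kv_k/\sum_kv_k\to0$. Then, for every $z>0$,
\[
\liminf\Pr\Big\{|\hat\tau-\E(\hat\tau)|\le zK^{-1}\Big(\sum_k\hat V_k^\circ\Big)^{1/2}\Big\}\ge2\Phi(z)-1,
\]
where $\Phi$ is the standard normal distribution function.
\end{proposition}

\section{Application to three standard estimands}
\label{sec:examples}

Give each target unit $j$ a key-intervention unit $i^*(j)$. Suppose that $n\ge4$ and that every intervention unit is the key of $m/n$ target units. For $t\in\{0,1\}$, the average potential outcome $\mu_t$ is $\tau^\pi$ with $\pi_j=f(\cdot\mid A_{i^*(j)}=t)$. The direct effect is $\mu_1-\mu_0$. The indirect effect contrasts two interventions that hold the key unit at $t$ and treat the other units independently, with probabilities $\alpha+\delta$ and $\alpha$, where $\delta\ne0$.

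\begin{proposition}[Least bias for standard estimands]\label{prop:ex}
Under the Bernoulli$(1/2)$ design, the least bias coefficients of $\Vpl$ and $T^2$, and the value of $\bopt$, are as in Table~\ref{tab}. If instead half of the units are treated completely at random, the direct effect has $\bopt=8(n-2)/\{n(n-3)\}$. Under both designs, $\hat V^\circ=\hat V^\star$ attains $\bopt$ exactly for the direct effect.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Estimand & $\Vpl$ & $T^2$ & $\bopt$\\
\midrule
Average outcome & $\ge n-4$ & $2$ & $1+O(n^{-1/2})$\\
Direct effect & $\ge4(n-4)/n$ & $4$ & $8/n$\\
Indirect effect & $\ge4\delta^2(n-4)(n-1)^2/n$ & $4\delta^2(n-1)$ & in $[4\delta^2(1-1/n),\,16\delta^2]$\\
\bottomrule
\end{tabular}
\caption{Worst-case bias per unit of mean squared outcome, in one cluster with $n$ intervention units.}
\label{tab}
\end{table}

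We include $T^2$ because it is conservative without any restriction on interference within the cluster. The between-cluster estimator $\sum_k(T_k-\hat\tau)^2/\{K(K-1)\}$ does no better in the worst case, since it equals $K^{-2}T_k^2$ when only cluster $k$ has nonzero outcomes. The table shows that additivity is worth only a constant factor for the average outcome. For direct and indirect effects it is worth a factor of order $n$, which the plug-in estimator does not realize.

The table also allows a comparison with \citet{lu}, whose setting has $m=n$ and $i^*(j)=j$. For the direct effect, their doubled estimator is $\hat V^\circ=8n^{-2}\sum_jY_j^2$, which is therefore exactly minimax. When their observed network is the complete graph, their indirect effect estimator has our matrix $L$ with $\delta=1$. At $Y_j\equiv1$ its variance is $4(n-1)^2/n$, and their doubled estimator overstates this by at least the same amount. Applied to their weights, $\hat V^\star$ has bias at most $16$ whenever $\|B\|\le1$.

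\section{Concluding remarks}

We have shown that most of the bias of the plug-in estimator is avoidable, and we have determined the order of the part that is not. The proofs of Theorem~\ref{thm:uniform}(a,b), Proposition~\ref{prop:dual}, and Theorem~\ref{thm:main}(a) use only that the outcomes lie in the span of an orthonormal system $\phi$ containing the constant. They therefore extend to models with interactions among treatments, although $\kappa$ may then be large.

The results have limits. Optimality refers to the worst case, and an estimator that pools clusters can do better when the clusters are alike. Our estimators can be negative when the weights are not affine; truncating them at zero keeps them conservative but may increase the bias. Coverage has been proved only for $\hat V^\circ$ with affine weights. Balancing the bias of a variance estimator against its own variability is left for future work.

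\clearpage
\appendix
\section*{Supplementary Materials}

\section{Proofs of propositions and theorems}

\subsection{Proof of Proposition~\ref{prop:const}}
\label{app:const}

We first choose coordinates for a blocked design. Let $H$ be the block-diagonal projection whose block is $1$ for a single unit and $H_h=I-\mathbf 1\mathbf 1^\top/n_h$ for a stratum $h$ of size $n_h$. Let $\mathbb V$ be its range. Put
\[
c_i=H_{ii}^{1/2},\qquad\psi_i=\frac{c_i(A_i-p_i)}{\sqrt{p_i(1-p_i)}},\qquad\gamma_i=\frac{1-2p_i}{\sqrt{p_i(1-p_i)}}.
\]
Then $\psi\in\mathbb V$, $\E(\psi)=0$, $\E(\psi\psi^\top)=H$, and
\begin{equation}\label{eq:square}
\psi_i^2=c_i^2+c_i\gamma_i\psi_i,\qquad\gamma^2:=\max_i\gamma_i^2\le1/\eta-2.
\end{equation}
All our quantities are invariant under orthogonal changes of basis. We may therefore regard $\phi=(1,\psi)$ as an element of the $r$-dimensional Euclidean space $\R\oplus\mathbb V$.

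Let $\mathbb S$ be the space of symmetric matrices $G$ with $G=HGH$. Let $\mathcal Z$ consist of its members with zero diagonal, and let $\mathcal D=\{H\diag(d)H:d\in\R^n\}$. Write $J=(H_{ij}^2)$. On a single unit, $J=1$. On a stratum, $J$ has eigenvalue $(n_h-1)/n_h$ on constant vectors and $(n_h-2)/n_h$ on their orthogonal complement.

\begin{lemma}[Quadratic functions in blocked designs]\label{lem:quad}
\leavevmode
\begin{enumerate}
\item $\mathbb S$ is the orthogonal sum of $\mathcal D$ and $\mathcal Z$. If $G\in\mathbb S$ has diagonal vector $x$, its component in $\mathcal D$ is $D=H\diag(d)H$ with $d=J^{-1}x$. Moreover, $\|D\|^2=d^\top Jd=x^\top J^{-1}x$.
\item For $D\in\mathcal D$, $\psi^\top D\psi$ is a constant plus $\zeta^\top\psi$, where $\zeta\in\mathbb V$ and $\|\zeta\|^2\le\frac32\gamma^2\|D\|^2$.
\item For $Z\in\mathcal Z$ with blocks $Z_{hh'}$, the function $\psi^\top Z\psi$ is orthogonal to all affine functions, and
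\[
\E\{(\psi^\top Z\psi)^2\}=\sum_{h,h'}\omega_{hh'}\|Z_{hh'}\|^2.
\]
Here $\omega_{hh'}=2$, except that a stratum with $n_{h1}$ treated and $n_{h0}$ control units has
\[
\omega_{hh}=\frac{2n_h(n_h-1)}{(n_h-2)(n_h-3)}\Big(1-\frac{n_h-1}{n_{h1}n_{h0}}\Big)\in\Big[1,\ 2+\frac4{n_h(n_h-3)}\Big].
\]
The upper endpoint is attained when $n_{h1}=n_{h0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $G\in\mathbb S$, we have $\langle H\diag(d)H,G\rangle=\sum_id_iG_{ii}$. Thus $\mathcal Z$ is the orthogonal complement of $\mathcal D$. The diagonal of $H\diag(d)H$ is $Jd$, which gives the formulas.

(b) We have $\psi^\top D\psi=\sum_id_i\psi_i^2$. By~\eqref{eq:square}, we may take $\zeta_i=\gamma_id_i$ on a single unit. On a stratum, $c_i$ and $\gamma_i$ have common values $c_h$ and $\gamma_h$, and we take $\zeta_h=c_h\gamma_hH_hd_h$. Then $\|\zeta_h\|^2\le\gamma^2\frac{n_h-1}{n_h-2}d_h^\top J_{hh}d_h$, and $n_h\ge4$.

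(c) For $h<h'$, the terms $2\psi_h^\top Z_{hh'}\psi_{h'}$ have second moments $4\|Z_{hh'}\|^2$. By independence, they are orthogonal to each other and to all functions of a single block. It remains to treat one stratum, for which we write $Z$, $A$, and $n$ without the index $h$.

The rows of $Z$ sum to zero, so $\psi^\top Z\psi=\frac{n(n-1)}{n_1n_0}A^\top ZA$. Let $P_t$ be the probability that $t$ given units are all treated. Then $\E(A^\top ZA)=P_2\mathbf 1^\top Z\mathbf 1=0$, and
\[
\E(A_iA^\top ZA)=2(P_2-P_3)\sum_jZ_{ij}+P_3\mathbf 1^\top Z\mathbf 1=0.
\]
Now sum $Z_{ij}Z_{i'j'}$ over ordered pairs $i\ne j$ and $i'\ne j'$. The sum is $2\|Z\|^2$ over pairs sharing two indices, and $-4\|Z\|^2$ over pairs sharing one. The total is zero, so the sum over disjoint pairs is $2\|Z\|^2$. Therefore
\[
\E\{(A^\top ZA)^2\}=2(P_2-2P_3+P_4)\|Z\|^2
=\frac{2n_1(n_1-1)n_0(n_0-1)}{n(n-1)(n-2)(n-3)}\|Z\|^2.
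\]
This gives $\omega_{hh}$. Its range follows from $2(n-2)\le n_1n_0\le n^2/4$.
\end{proof}

Let the symmetric part of $M$ have off-diagonal block $g\in\mathbb V$ and lower block $G=D+Z$. By the lemma,
\begin{equation}\label{eq:C}
\C(M)=\|2g+\zeta\|^2+\sum_{h,h'}\omega_{hh'}\|Z_{hh'}\|^2,\qquad
\|M\|^2\ge2\|g\|^2+\|D\|^2+\|Z\|^2.
\end{equation}
By Cauchy--Schwarz, $\|2g+\zeta\|^2\le(2+\frac32\gamma^2)(2\|g\|^2+\|D\|^2)$. Hence
\[
\kappa\le\max\big(2+\tfrac32\gamma^2,\ \max_h\omega_{hh}\big)\le\frac3{2\eta}.
\]
In a balanced design, $\gamma=0$ and the first inequality is an equality. Indeed, $\kappa\ge2$, and each stratum supports a subspace of $\mathcal Z$ of dimension $n_h(n_h-3)/2>0$.

To bound $\lambda$, take $M=v\phi(a)^\top$ with $v=(v_0,\beta)$ and $\phi(a)=(1,z)$. Put $s=\|z\|^2$ and $t=\beta^\top z$. Then
\[
2g=v_0z+\beta,\qquad G=\tfrac12(\beta z^\top+z\beta^\top),\qquad\|G\|^2=\tfrac12(s\|\beta\|^2+t^2).
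\]
The diagonal of $G$ is $(\beta_iz_i)_i$, so Lemma~\ref{lem:quad}(a) gives $\|D\|^2\le\frac32\max_i(z_i/c_i)^2\|\beta\|^2$.

In a balanced design, $z_i^2=c_i^2$, $s=r-1$, $\zeta=0$, and every $\omega_{hh'}\ge2$. Thus
\begin{align*}
\C(M)&\ge\|v_0z+\beta\|^2+s\|\beta\|^2+t^2-3\|\beta\|^2\\
&=(s-1)v_0^2+(v_0+t)^2+(s-2)\|\beta\|^2\ \ge\ (r-3)\|v\|^2.
\end{align*}

In general, $(z_i/c_i)^2\le1/\eta$. Hence $\|D\|^2\le3\|\beta\|^2/(2\eta)$ and $\|\zeta\|\le3\|\beta\|/(2\eta)$, so that $\|\beta+\zeta\|\le2\|\beta\|/\eta$. We use $\|x+x'\|^2\ge\frac12\|x\|^2-\|x'\|^2$ and $\omega_{hh'}\ge1$ in~\eqref{eq:C} to get
\[
\C(M)\ge\frac s2v_0^2-\frac4{\eta^2}\|\beta\|^2+\Big(\frac s2-\frac3{2\eta}\Big)\|\beta\|^2\ge\Big(\frac s2-\frac5{\eta^2}\Big)\|v\|^2.
\]
Finally, $s\ge\eta n$, because a single unit contributes at least $\eta$ to $s$ and a stratum contributes $n_h-1$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

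Let $M=L^\top B$. Then $U=M\phi$ and $\tilde T=\phi^\top M\phi$. It follows that $\E(\tilde T)=\tr(M)=\tau$, $\E\|U\|^2=\|M\|^2$, and
\begin{equation}\label{eq:diff}
\E(T^2-\tilde T^2)=\Var(T)-\C(M).
\end{equation}
Thus $\Bias(\hat V^\circ)=\kappa\|M\|^2-\C(M)$. Part~(a) follows from $0\le\C(M)\le\kappa\|M\|^2$ and $\|M\|\le\sigma_1\|B\|$.

For (b), let $X=\{w(A')^\top B\phi(A)\}\{\phi(A)^\top\phi(A')\}$, so that $\Vpl=\Var(X\mid A)$. We have $\E(X\mid A)=\tilde T$ and $\E(X\mid A')=w(A')^\top y(A')$, which is a copy of $T$. Decomposing $\Var(X)$ in both ways gives
\[
\E(\Vpl)+\C(M)=\E\{\Var(X\mid A')\}+\Var(T).
\]
By the definition of $\lambda$,
\[
\Var(X\mid A')=\C\{B^\top w(A')\phi(A')^\top\}\ge\lambda\|B^\top w(A')\|^2.
\]
Since $\E(B^\top w\phi^\top)=M^\top$, Bessel's inequality gives $\E\|B^\top w\|^2\ge\|M\|^2$. Hence
\[
\Bias(\Vpl)\ge\lambda\|M\|^2-\C(M).
\]
The right side is at least $(\lambda-\kappa)\|M\|^2$. If $\lambda\ge\kappa$, it is also at least $(\lambda/\kappa)\{\kappa\|M\|^2-\C(M)\}$. This proves (b).

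For (c), affine weights satisfy $w=L\phi$, so $T=\tilde T$. At the observed values of $A$ and $U$, equation~\eqref{eq:plug} reads $\Vpl=\C\{U\phi(A)^\top\}\ge\lambda\|U\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

We write $\mathsf E$ for expectation over a random choice of $B$, made independently of the assignments, and $\tau(B)=\tr(L^\top B)$.

\begin{lemma}[Indistinguishable mixtures]\label{lem:mix}
For each sign, let $B_1^\pm,\dots,B_K^\pm$ be independent bounded random matrices. Suppose that $B_k^+\phi_k(a)$ and $B_k^-\phi_k(a)$ have the same law for every $k$ and every $a\in\Omega_k$. If a variance estimator $\hat V$ has nonnegative bias on the support of $B^-$, then
\[
\mathsf E\{\Bias_{B^+}(\hat V)\}\ge\frac1{K^2}\sum_k\mathsf E\{\tau_k(B_k^+)^2-\tau_k(B_k^-)^2\}.
\]
\end{lemma}

\begin{proof}
Let $F=\hat V-K^{-2}\sum_kT_k^2$. Then $\Bias(\hat V)=\E(F)+K^{-2}\sum_k\tau_k^2$. The data have the same law under both mixtures, and $F$ is bounded on their support. So $\mathsf E\,\E(F)$ is the same under both. Subtract the two averaged biases.
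\end{proof}

The estimator $K^{-2}\sum_k\{T_k^2-y_k^\top Q_k(A_k)y_k\}$, with $Q_k$ optimal in~\eqref{eq:sdp}, shows that the condition is sufficient.

For necessity, fix a cluster and identify quadratic forms in $B$ with symmetric matrices of order $mr$. Let $P$ represent $\tau(B)^2$. Let $\mathcal E$ be the subspace of forms $B\mapsto\E\{y^\top Q(A)y\}$. It contains the identity, which arises from $Q\equiv I_m$. By adding multiples of the identity, we see that $\bopt$ is the least difference between the extreme eigenvalues of $P-F$ over $F\in\mathcal E$. Therefore
\[
\bopt=2\min_{F\in\mathcal E}\|P-F\|_{\mathrm{op}}.
\]
In particular, the minima in~\eqref{eq:sdp} and~\eqref{eq:rho} are attained.

Suppose that $\bopt>0$, since otherwise there is nothing to prove. The nuclear norm is dual to the operator norm. Hence there is a symmetric $N\perp\mathcal E$ of nuclear norm $2$ with $\langle N,P\rangle=\bopt$. Write $N=N_+-N_-$ in terms of its positive and negative parts. Since $N$ is orthogonal to the identity, $\tr N_+=\tr N_-=1$.

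Let $\xi$ be uniform on the sphere of radius $\sqrt{mr}$ in $\R^{mr}$, and set $\mathrm{vec}(B^\pm)=N_\pm^{1/2}\xi$. Fix $a\in\Omega$ and write $B^\pm\phi(a)=\Lambda_\pm\xi$. Applying $N\perp\mathcal E$ to functions $Q$ that vanish off $a$ gives $\Lambda_+\Lambda_+^\top=\Lambda_-\Lambda_-^\top$. By rotation invariance, the characteristic function of $\Lambda_\pm\xi$ at $x$ depends only on $\|\Lambda_\pm^\top x\|$, so the two laws agree.

Apply Lemma~\ref{lem:mix} with all other clusters set to zero. It gives $b_k=b_k\mathsf E\|B^+\|^2\ge\langle N,P\rangle=\bopt_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.}
Let $q$ and $b$ be any pair for which $S=\ell\ell^\top-\E(q\phi\phi^\top)$ satisfies $0\preceq S\preceq bI$. Put $\beta=B^\top u$, so that $u^\top y=\beta^\top\phi$. If $\sigma_2=0$, then $\tau=\ell^\top\beta$ and $\Bias(\hat V^\star)=\beta^\top S\beta\in[0,b\|B\|^2]$.

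Now let $\sigma_2>0$. Write $L^\top B=M_1+M_2$, where $M_1=\ell\beta^\top$ and $M_2=L^\top(I-uu^\top)B$. Then $U_1=M_1\phi$ and $U_2=M_2\phi$. By the singular value decomposition,
\begin{equation}\label{eq:svd}
\langle M_1,M_2\rangle=0,\qquad\|M_1\|^2=\sigma_1^2\|\beta\|^2,\qquad\|M_2\|^2\le\sigma_2^2(\|B\|^2-\|\beta\|^2).
\end{equation}
The last term of~\eqref{eq:star} is handled by the identities
\[
\E\{(u^\top y)^2(\ell^\top\phi)^2\}=\C(M_1)+(\ell^\top\beta)^2,\qquad
\E\{(u^\top y)^2q\}=(\ell^\top\beta)^2-\beta^\top S\beta.
\]
Put $M_\theta=\theta M_1+M_2$. Because $\C$ is a quadratic form,
\[
\C(M_1+M_2)-(1-\theta)\C(M_1)=\theta^{-1}\C(M_\theta)-(\theta^{-1}-1)\C(M_2).
\]
Also $\theta\|M_1\|^2+\theta^{-1}\|M_2\|^2=\theta^{-1}\|M_\theta\|^2$. Combining these identities with~\eqref{eq:diff}, we obtain
\begin{equation}\label{eq:three}
\Bias(\hat V^\star)=\frac{\kappa\|M_\theta\|^2-\C(M_\theta)}\theta+\frac{1-\theta}\theta\,\C(M_2)+(1-\theta)\beta^\top S\beta.
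\end{equation}
All three terms are nonnegative. By~\eqref{eq:svd}, they are at most
\[
\kappa\sigma_1\sigma_2\|B\|^2,\qquad(1-\theta)\kappa\sigma_1\sigma_2(\|B\|^2-\|\beta\|^2),\qquad(1-\theta)b\|\beta\|^2,
\]
respectively. In all cases, then, $\hat V^\star$ has the bias coefficient
\begin{equation}\label{eq:coef}
\kappa\sigma_1\sigma_2+(1-\theta)\max(\kappa\sigma_1\sigma_2,b).
\end{equation}
Taking $b=\rho$ and using Proposition~\ref{prop:dual} gives the upper bounds in (a).

\paragraph{Lower bounds.}
Restrict~\eqref{eq:sdp} to $B=u\beta^\top$. Then $q(a)=u^\top Q(a)u$ is feasible in~\eqref{eq:rho} with the same $b$, so $\bopt\ge\rho$.

Suppose that $\sigma_2>0$, and let $u_1,u_2$ and $v_1,v_2$ be the two leading pairs of singular vectors. Let $O_\vartheta$ be the rotation of the plane by a uniform angle $\vartheta$. Set
\[
B^\pm=2^{-1/2}(u_1,u_2)\,O_\vartheta\diag(1,\pm1)\,(v_1,v_2)^\top.
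\]
Then $\|B^\pm\|=1$. For each $a$, both $B^+\phi(a)$ and $B^-\phi(a)$ are uniform on the same, possibly degenerate, circle. Moreover, $\tau(B^\pm)=2^{-1/2}(\sigma_1\pm\sigma_2)\cos\vartheta$, so
\[
\mathsf E\{\tau(B^+)^2-\tau(B^-)^2\}=\sigma_1\sigma_2.
\]
Lemma~\ref{lem:mix}, applied to an estimator attaining $\bopt$, gives $\bopt\ge\sigma_1\sigma_2$. This completes (a).

Next, let $i$ attain the maximum that defines $\Delta$. Let $\beta_+$ and $\beta_-$ be the coordinates of the affine functions $1$ and $2a_i-1$. Both functions have square $1$, so $\|\beta_\pm\|=1$. Also $\ell^\top\beta_\pm=\nu_{i1}\pm\nu_{i0}$. For an optimal $q$ in~\eqref{eq:rho}, the two numbers $\beta_\pm^\top S\beta_\pm=(\nu_{i1}\pm\nu_{i0})^2-\E(q)$ lie in $[0,\rho]$ and differ by $\Delta$. Hence $\rho\ge\Delta$.

For (c), let $\varepsilon$ be a uniform random sign and consider the matrices $\varepsilon u\beta_\pm^\top$. They have norm $1$. For each $a$, both make $y(a)$ uniform on $\{u,-u\}$, and their values of $\tau^2$ differ by $\Delta$. Label as $B^+$ the one with the larger value. In each cluster, use this pair or the rotation pair, whichever has the larger gap. Lemma~\ref{lem:mix} then gives (c).

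\paragraph{A closed form for $q$.}
Under Assumption~\ref{as:block}, use the coordinates of Section~\ref{app:const} and write $\ell=(\ell_0,\bar\ell)$. Let $Z^\ell$ be the component of $\bar\ell\bar\ell^\top$ in $\mathcal Z$, which Lemma~\ref{lem:quad}(a) gives explicitly. Put
\[
\chi_i=-\frac{\nu_{i0}\nu_{i1}}{p_i(1-p_i)},\qquad
d_i=\begin{cases}\chi_i&\text{for a single unit},\\[2pt]
\dfrac{(n_h-1)\chi_i-\bar\chi_h}{n_h-2}&\text{for $i$ in stratum $h$},\end{cases}
\]
where $\bar\chi_h$ is the mean of $\chi_i$ in the stratum. Let $d_-=\min(0,\min_id_i)$ and $d_+=\max(0,\max_id_i)$. Define
\begin{equation}\label{eq:q}
q=q_0+d_-,\qquad q_0=\ell_0^2+\ell_0\bar\ell^\top\psi+\sum_{h,h'}\omega_{hh'}^{-1}\psi_h^\top Z^\ell_{hh'}\psi_{h'}.
\end{equation}
By Lemma~\ref{lem:quad}(c) and polarization,
\[
\E(q_0)=\ell_0^2,\qquad\E(q_0\psi)=\ell_0\bar\ell,\qquad
\E(q_0\,\psi^\top Z\psi)=\langle Z^\ell,Z\rangle=\bar\ell^\top Z\bar\ell\quad(Z\in\mathcal Z).
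\]
Thus $S_0=\ell\ell^\top-\E(q_0\phi\phi^\top)$ has zero first row and column, and its lower block lies in $\mathcal D$. To find that block, note that
\[
\ell_0=\nu_{i0}+\nu_{i1},\qquad\bar\ell_i=\frac{c_i\{(1-p_i)\nu_{i1}-p_i\nu_{i0}\}}{\sqrt{p_i(1-p_i)}}.
\]
By~\eqref{eq:square}, the $i$th diagonal entry of the block is
\[
\bar\ell_i^2-c_i^2\ell_0^2-c_i\gamma_i\ell_0\bar\ell_i=c_i^2\chi_i=(Jd)_i.
\]
So the block is $H\diag(d)H$, and the eigenvalues of $S_0$ lie in $[d_-,d_+]$. Hence $q$ is feasible in~\eqref{eq:rho} with $b=d_+-d_-$.

Since $p_i(1-p_i)\ge\eta/2$, we have $|\chi_i|\le\Delta/(2\eta)$. Since $n_h/(n_h-2)\le2$, we have $|d_i|\le\Delta/\eta$. Therefore $\rho\le b\le2\Delta/\eta$. With $\kappa\le3/(2\eta)$, the coefficient~\eqref{eq:coef} is at most $(4/\eta)\max(\sigma_1\sigma_2,\Delta)$. This proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:unb}}

An unbiased estimator is one with bias coefficients zero. The first claim thus follows from Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}(a).

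For $\tau^\pi$, the first column of $L$ is $m^{-1/2}\mathbf 1$. If $\sigma_2=0$, all rows of $L$ are therefore equal, and we may take $u=m^{-1/2}\mathbf 1$. Then $\nu_{it}=\pi_j(A_i=t)$ for every $j$. If also $\rho=0$, then $\Delta=0$, so each of these probabilities is $0$ or $1$. Thus all the $\pi_j$ are the same point mass.

Conversely, suppose that every $\pi_j$ is the point mass at $a^*$. Then $\sigma_2=0$ and $\ell=\pm\phi(a^*)$. The choice $q(a)=\mathbf 1(a=a^*)/f(a^*)$ gives $\rho=0$. \qed

\subsection{Proof of Proposition~\ref{prop:wald}}

Below, $C$ denotes constants that depend only on $\eta$. In one cluster, $v=\kappa\|M\|^2$ with $M=L^\top B$. For any square matrix $N$,
\begin{equation}\label{eq:norm}
\Var(\|N\phi\|^2)=\C(N^\top N)\le\kappa\|N\|^4.
\end{equation}
Thus $\Var(\hat V_k^\circ)\le Cv_k^2$, and $\sum_k\hat V_k^\circ/\sum_kv_k\to1$ in probability.

We next bound the fourth moment of $X=T-\tau$. For every function $F$ on $\Omega$,
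\begin{equation}\label{eq:poincare}
\Var\{F(A)\}\le\sum_e\varrho_e\,\E\big[\{F(A^e)-F(A)\}^2\big].
\end{equation}
Here a move $e$ either redraws a single-unit block, with $\varrho_e=1/2$, or swaps the treatments of an unordered pair in a stratum $h$, with $\varrho_e=1/(2n_h)$. For one stratum, \eqref{eq:poincare} says that the Bernoulli--Laplace chain has spectral gap at least $n_h/(n_{h1}n_{h0})$, as shown by \citet{ds}. The inequality of \citet{es} extends it to independent blocks.

Let $\partial_e=\phi(A^e)-\phi(A)$. Since $p_i(1-p_i)\ge\eta/2$, we have $\|\partial_e\|^2\le4/\eta$ and $\sum_e\varrho_e\partial_e\partial_e^\top\preceq\eta^{-1}I$. Let $N$ be the symmetric part of $M$. Then $X(A^e)-X(A)=2\partial_e^\top N\phi+\partial_e^\top N\partial_e$, so
\[
\Gamma:=\sum_e\varrho_e\{X(A^e)-X(A)\}^2\le8\eta^{-1}\|N\phi\|^2+8\eta^{-2}\|N\|^2.
\]
By~\eqref{eq:norm}, $\E(\Gamma^2)\le Cv^2$. Each pair $(A,A^e)$ is exchangeable, so~\eqref{eq:poincare} with $F=X^2$ gives
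\[
\Var(X^2)\le4\E(X^2\Gamma)\le\tfrac12\E(X^4)+8\E(\Gamma^2).
\]
Since $\E(X^2)\le v$, it follows that $\E(X^4)\le Cv^2$.

Every subsequence of experiments has a further subsequence along which $\sum_k\Var(T_k)/\sum_kv_k$ converges to some $c\in[0,1]$. Along it, $\sum_k(T_k-\tau_k)/(\sum_kv_k)^{1/2}$ converges in law to $\mathcal N(0,c)$, by Lyapunov's theorem if $c>0$ and by Chebyshev's inequality if $c=0$. Slutsky's theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $R_{ji}=(n/m)^{1/2}\mathbf 1\{i^*(j)=i\}$, so that $R^\top R=I_n$. Under the Bernoulli$(1/2)$ design, $\psi=2A-\mathbf 1$, $\kappa=2$, and $\lambda\ge n-2$. Direct calculation gives the following values.
\[
\begin{array}{lcccc}
&L&\sigma_1^2&\sigma_2^2&\|L\|^2\\[2pt]
\text{Average outcome}&n^{-1/2}R(\mathbf 1,\pm I)&1+1/n&1/n&2\\[2pt]
\text{Direct effect}&2n^{-1/2}R(0,I)&4/n&4/n&4\\[2pt]
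\text{Indirect effect}&2\delta n^{-1/2}R(0,\mathbf 1\mathbf 1^\top-I)&4\delta^2(n-1)^2/n&4\delta^2/n&4\delta^2(n-1)
\end{array}
\]
By Theorem~\ref{thm:uniform}(b), every bias coefficient of $\Vpl$ is at least $(n-4)\sigma_1^2$. The bias of $T^2$ is $\tau^2$, whose least coefficient is $\|L\|^2$. This proves the first two columns of Table~\ref{tab}.

For the average outcome, $u=m^{-1/2}\mathbf 1$ and $\{\nu_{i0},\nu_{i1}\}=\{(n\pm1)/(2n)\}$, so $\Delta=1-n^{-2}$. Taking $q=0$ shows that $\rho\le\sigma_1^2$. Theorem~\ref{thm:main} gives $\bopt=1+O(n^{-1/2})$.

For the indirect effect, $u=m^{-1/2}\mathbf 1$ and $\nu_{i1}=-\nu_{i0}=\delta(1-1/n)$. Every $d_i$ in the construction of~\eqref{eq:q} equals $\Delta$. Hence $\rho=\Delta\le\sigma_1\sigma_2=4\delta^2(1-1/n)$, and Theorem~\ref{thm:main}(a) gives $\sigma_1\sigma_2\le\bopt\le b^\star\le4\sigma_1\sigma_2$.

For the direct effect, we treat both designs together. Put $(s,\epsilon)=(n,1/n)$ under Bernoulli randomization and $(s,\epsilon)=(n-1,1/(n-2))$ under complete randomization. Then $w=2s^{-1/2}R\psi$ and $\sigma_1^2=\sigma_2^2=4/s$. Thus $\hat V^\circ=\hat V^\star$ has bias coefficient $4\kappa/s$, which is the stated value by Proposition~\ref{prop:const}.

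To show that this is optimal, let $G^-$ be a standard Gaussian element of $\mathcal Z$. Let $W$ be a standard Gaussian element of the space of antisymmetric matrices on $\mathbb V$, and let $\xi$ be an independent standard normal variable. Set
\[
G^+=(1-1/s)^{1/2}\,\xi H+(1-2\epsilon)^{1/2}\,W,\qquad B^\pm=R(0,G^\pm).
\]
Fix $z=\psi(a)$, so that $\|z\|^2=s$, and fix $\beta\in\mathbb V$. Put $t=\beta^\top z$ and $\varpi=s\|\beta\|^2-t^2$. The antisymmetric and symmetric parts of $\beta z^\top$ have squared norms $\varpi/2$ and $t^2+\varpi/2$. By Lemma~\ref{lem:quad}(a), the component in $\mathcal D$ has squared norm $t^2/s+\epsilon\varpi$. Hence
\[
\mathsf E\{(\beta^\top G^-z)^2\}=(1-1/s)t^2+(1/2-\epsilon)\varpi=\mathsf E\{(\beta^\top G^+z)^2\}.
\]
So $y(a)$ has the same second moments under both mixtures, for every $a$. Average the upper constraint in~\eqref{eq:sdp} over $B^+$ and the lower constraint over $B^-$, and subtract. Since $\tau(B^\pm)=\sigma_1\tr(G^\pm)$ and $\tr(G^-)=0$, this yields
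\[
\bopt\ge\sigma_1^2\,\frac{\mathsf E\{(\tr G^+)^2\}}{\mathsf E\|G^+\|^2}
=\frac4s\cdot\frac{s(s-1)}{(s-1)+(1-2\epsilon)s(s-1)/2}.
\]
The last fraction equals $2$ under Bernoulli randomization and $2(n-1)(n-2)/\{n(n-3)\}$ under complete randomization. In both cases it equals $\kappa$. \qed

\end{document}
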